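# At most two modes for the busy period of a finite-pool queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single server faces $N$ customers who arrive at independent exponential times. We study the shape of the distribution of the number of customers served in the first busy period. For exponential service times, this is the final size of the Markovian SIR epidemic with one initial infective. For constant service times, it is the size of the component of a vertex in the Erdős–Rényi graph. For both service laws we prove that, once $N$ exceeds an absolute but non-explicit constant, the distribution is either nonincreasing or has exactly two modes, whatever the rates. The second mode appears at the initial load $1+(\alpha_*+o(1))(\nu/N)^{1/3}$, where $\nu=2$ and $\nu=1$ respectively, and $\alpha_*$ is a constant determined by the Brownian excursion area. For exponential service and every $N\ge2$, monotonicity is lost at a single value of the load. We also show that the hitting time of zero by a Brownian motion with negative parabolic drift has at most two modes, for every positive starting point and every initial drift.

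## 1 Introduction

A queue fed by a finite pool of customers has no useful steady state, so its performance must be read from transient quantities. The most basic of these is the number $S$ of customers served before the server first becomes idle. Under a light load one expects $S$ to be small. Under a heavy load one expects two outcomes: either the queue empties almost at once, or it persists until much of the pool has been used up. This paper asks whether that picture holds exactly for the probabilities $\mathbb P(S=n)$, and at which load the second outcome becomes a mode.

We work with the $\Delta_{(i)}/G/1$ queue of Honnappa, Jain and Ward [14]. For exponential arrival and service times, Bet, Selen and Zocca [6] encoded its trajectories as weighted Dyck paths and expressed $\mathbb P(S=n)$ as an alternating sum of $2^{n-1}$ terms. Exact results for general service times are given in [7]. These formulas do not reveal the shape of the distribution.

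The question is an old one in epidemic theory. The Markov chain of [6] is the jump chain of the general stochastic epidemic, and the recursion solved there is Whittle's triangular system [23]. In 1953 Bailey [4] computed the final size distribution in small populations and found two forms, known as J-shaped and U-shaped. Nåsell [20] proposed to define the epidemic threshold as the point where one form gives way to the other, and numerical evidence led him to a correction of order $N^{-1/3}$; see also [5]. Limit theorems are known away from criticality [3] and in the critical window, where Martin-Löf [19] identified the limit as the hitting time of a parabola by Brownian motion. The bimodality of that limit was explored numerically in [10] and through asymptotic expansions in [12]. The corresponding limit for random graphs is described in [15].

None of these results bounds the number of modes, and we are not aware of an earlier proof of such a bound. The obstacle is precision. Near the threshold, the number of modes is decided by the third difference of $\log\mathbb P(S=n)$, which is of order $N^{-2}$.

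We prove that, for exponential or constant service times and all sufficiently large $N$, Bailey's two shapes are the only ones that occur, uniformly in the rates. We also locate the transition between them, including the constant in front of $N^{-1/3}$. For exponential service we show that monotonicity is lost at a single load for every $N\ge2$. Finally, we prove that Martin-Löf's limit law has at most two modes for all values of its parameters.

The proofs use the positivity of the path weights of [6] instead of the alternating formula. Two of the tools are classical: the likelihood ratio order [17], and Sturm's method of following sign changes backward in time [2]. Passage times of time-homogeneous diffusions are unimodal [22], but here the drift depends on time. We deal with this by constructing a positive comparison solution for the queue. For the diffusion limit, we find a third-order operator that turns the absorbing boundary condition into a Robin condition. For constant service we use Thorin's theorem on the lognormal distribution [24]. The link between lognormal cumulants and graph enumeration goes back to Mallows and Riordan [18].

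Section 2 defines the model and states the results. Section 3 proves the theorem on the queue, and Section 4 proves the theorem on the diffusion limit.

## 2 Model description, shapes and main results

Each of $N$ customers arrives once, after an independent exponential time of rate $\lambda$. Service times are independent and have mean $1/\mu$. They are either exponential, in which case we set $\nu=2$, or constant, in which case we set $\nu=1$. We write
$$
c=\frac{\mu}{\lambda},\qquad R=\frac Nc,\qquad L=(\nu c^2)^{1/3},\qquad \theta_j=\frac{N-j}{c},\qquad \rho_j=\frac1{1+\theta_j}.
$$
Thus $R$ is the initial load. Let $S$ be the number of customers served in the first busy period, and put $s_n=\mathbb P(S=n)$.

For exponential service, we record the *phase* $j$, which is the number of arrivals so far, and the number $y$ of customers present. The busy period starts at $(j,y)=(1,1)$ and ends when $y=0$. The jump chain moves from $(j,y)$ to $(j,y-1)$ with probability $\rho_j$, and to $(j+1,y+1)$ with probability $\theta_j\rho_j$. Multiplying both transition rates by $y$ gives the SIR epidemic and leaves this chain unchanged.

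For constant service, each customer still in the pool arrives during a given service with probability $p=1-e^{-1/c}$. Hence $S$ has the law of the size of the component of a fixed vertex in $G(N,p)$. This is also the final size of the Reed–Frost epidemic.

We call the law of $S$ *J-shaped* if $s_1\ge\dots\ge s_N$. We call it *U-shaped* if there are $1<a<b\le N$ such that
$$
s_1>s_2\ge\dots\ge s_a<s_{a+1}<\dots<s_b\ge\dots\ge s_N .
$$
A U-shaped law has exactly two modes.

Let $\mathcal B$ be the area under a standard Brownian excursion, and define
$$
\Psi(\omega)=\mathbb E e^{\omega\mathcal B},\qquad g(t)=t^{-3/2}\Psi(t^{3/2}),\qquad \sigma(t)=\frac{g'(t)}{g(t)},
$$
$$
\alpha_*=\min\big\{t-\sqrt{2\sigma(t)}:\ t>0,\ \sigma(t)\ge0\big\}. \tag{2.1}
$$
Lemma 3.8 shows that the minimum exists and is positive. Summing the moment series of $\Psi$ numerically gives $\alpha_*\approx0.738$. This value is not used in the proofs.

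**Theorem 2.1.** *Let the service times be exponential or constant.*

*(a) There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and all $\lambda,\mu>0$, the law of $S$ is J-shaped or U-shaped.*

*(b) For every $\delta>0$ and all sufficiently large $N$, the law is J-shaped whenever $R\le1+(\alpha_*-\delta)(\nu/N)^{1/3}$, and U-shaped whenever $R\ge1+(\alpha_*+\delta)(\nu/N)^{1/3}$.*

*(c) If service is exponential, then for every $N\ge2$ there is $R_N\in(0,\infty)$ such that the law is J-shaped if and only if $R\le R_N$.*

For the model of [6] and large $N$, there is therefore exactly one transition from one mode to two, and it occurs at
$$
R_N=1+\big(2^{1/3}\alpha_*+o(1)\big)N^{-1/3},\qquad 2^{1/3}\alpha_*\approx0.930 .
$$
Conditionally on the past, the theorem also applies to each later busy period, with $N$ replaced by the size of the remaining pool. Our argument gives no value for $N_0$, and it leaves (a) open for the finitely many smaller pool sizes.

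When the initial backlog is of order $N^{1/3}$, the critical scaling limit of $S$ is the following hitting time [19].

**Theorem 2.2.** *Let $W$ be a standard Brownian motion, and let $b>0$ and $\alpha\in\mathbb R$. Let $f$ be the density of the first zero of $b+W_t+\alpha t-t^2/2$. Then $f'$ changes sign at most three times on $(0,\infty)$. In particular, $f$ has at most two modes.*

## 3 The shape of the first busy period

We study the ratios $q_n=s_{n+1}/s_n$ for $1\le n\le N-1$. For fixed $c$, let $q(n,x)$ denote $q_n$ when the pool has size $N=n+x$. Write $\nabla a_n=a_n-a_{n-1}$ and
$$
h_\alpha(t)=\sigma(t)-\tfrac12(t-\alpha)^2 .
$$
Parts (a) and (b) of Theorem 2.1 will follow from five properties.

- **(P1)** If $n+1\le N-c$, then $q_n<q_{n+1}$.
- **(P2)** For fixed $c$ and $x$, the ratio $q(n,x)$ is increasing in $n$.
- **(P3)** Given $c_0$, for all large $N$ we have $q_n>1$ whenever $c\le c_0$ and $n>N-c-1$.
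- **(P4)** There is an absolute constant $A>0$ such that, if $2\le n\le N-1$ and $n\ge N-c+Ac^{2/3}$, then $q_n\ge1$ implies $q_{n-1}>1$.
- **(P5)** If $c\to\infty$, $(N-c)/L\to\alpha\in\mathbb R$ and $n/L\to t\in(0,\infty)$, then $L^{k+1}\nabla^k\log q_n\to h_\alpha^{(k)}(t)$ for $k=0,1,2$.

Subsections 3.1–3.3 prove these properties for exponential service, and Subsection 3.4 proves them for constant service. Subsection 3.5 analyses $h_\alpha$ and completes the proof. The letter $C$ denotes constants that may change from line to line.

### 3.1 Comparing path weights

A *path* is a finite trajectory of the jump chain that starts at $(1,1)$ and stays in $y\ge1$. Given numbers $w_1,w_2,\dots$, its weight is the product of $w_j$ over all the states $(j,y)$ that it visits. Let $z_j(y)$ be the total weight of the paths ending at $(j,y)$, and put $Z_n(w_1,\dots,w_n)=z_n(1)$.

The paths counted by $Z_n$ are Dyck paths with $2n-1$ vertices. Hence $Z_n$ is homogeneous of degree $2n-1$, and
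$$
s_n=\theta_1\cdots\theta_{n-1}\,Z_n(\rho_1,\dots,\rho_n). \tag{3.1}
$$
For positive weights, define
$$
\Xi_n(w_1,\dots,w_n)=\frac{Z_{n+1}(w_1,\dots,w_n,1)}{Z_n(w_1,\dots,w_n)}=\sum_{y=1}^n\frac{z_n(y)}{z_n(1)} .
$$

**Lemma 3.1.** *The function $\Xi_n$ is nonincreasing in each variable, and $\Xi_{n+1}(w_0,w_1,\dots,w_n)>\Xi_n(w_1,\dots,w_n)$.*

*Proof.* Consider sequences $z$ that are positive and log-concave on some interval $\{1,\dots,m\}$ and vanish elsewhere. Write $z\preceq z'$ if $z(y+1)z'(y)\le z(y)z'(y+1)$ for all $y\ge1$. We have $z_j=K_{w_j}z_{j-1}$, where
$$
(K_wz)(y)=\sum_{i\ge0}w^{i+1}z(y-1+i),\qquad y\ge1 .
$$
This is a convolution with a log-concave sequence, followed by restriction to $y\ge1$. It therefore preserves log-concavity and the order $\preceq$; see [17].

Fix $1\le y\le m$ and put $F(w)=\sum_{i\ge0}z(y+i)w^i$. Then
$$
\frac{(K_wz)(y)}{(K_wz)(y+1)}=w+\frac{z(y-1)}{F(w)} .
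$$
The derivative in $w$ is $1-z(y-1)F'/F^2$. It is nonnegative, because log-concavity gives the coefficientwise bound
$$
(i+1)\,z(y-1)\,z(y+i+1)\le\sum_{r=0}^i z(y+r)\,z(y+i-r).
$$
So $K_wz\preceq K_{w'}z$ when $w\ge w'$. The weight $w_1$ only multiplies $z_n$ by a constant. It follows that increasing any weight cannot increase any of the ratios $z_n(y)/z_n(1)$, which proves the first claim.

Adding a phase at the start replaces $z_1$, which is supported on $\{1\}$, by a sequence supported on $\{1,2\}$. The new sequence is larger in the order $\preceq$. After the remaining phases it is still larger, and its support has one more point. This proves the second claim. ∎

For $k>0$, put $\xi(n,k)=\Xi_n\big(\frac k{k+n},\dots,\frac k{k+1}\big)\ge1$. By Lemma 3.1, $\xi$ is strictly increasing in $n$ and nonincreasing in $k$. Equation (3.1) and homogeneity give
$$
q(n,x)=\frac{cx}{(c+x-1)^2}\;\xi(n,c+x-1). \tag{3.2}
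$$

**Corollary 3.2.** *For exponential service, (P1)–(P3) and Theorem 2.1(c) hold.*

*Proof.* Property (P2) is immediate from (3.2). For $x\ge2$, replacing $x$ by $x-1$ does not decrease the first factor in (3.2) provided that $x(x-1)\ge(c-1)^2$. Hence
$$
q_n<q_{n+1}\qquad\text{if }N-n\ge\max(c,2), \tag{3.3}
$$
which implies (P1).

For (P3), take the weights that define $\xi(n,k)$, and let $r=1+1/(2k)$. A path to $(n,1)$ is determined by how its $n-1$ down steps are allocated to the phases. Summing over all allocations gives
$$
z_n(1)\le z_n(n)\,r^{-(n-1)}\prod_{j=1}^n(1-rw_j)^{-1}.
$$
Consequently, for fixed $k$,
$$
\xi(n,k)\ge r^{n-1}\prod_{l=1}^n\frac{l-1/2}{l+k}\longrightarrow\infty\qquad(n\to\infty).
$$
If $c\le c_0$ and $1\le x<c+1$, then (3.2) gives $q(n,x)\ge\xi(n,2c_0)/(4c_0)$. This proves (P3).

Now fix $N\ge2$, and let $\mathcal C$ be the open set of those $c$ for which some $q_n>1$. By (3.2), $\mathcal C$ is bounded. It contains $(0,1)$, because $q_{N-1}\ge1/c$.

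Suppose that $c\in\mathcal C$ and $c\ge1$. By (3.3), we can choose $n$ with $q_n>1$ and $x=N-n\le c$. Both factors in (3.2) are nonincreasing functions of $c$ on $(x-1,\infty)$, so $(c-1,c]\subset\mathcal C$. Thus $\mathcal C$ is an interval $(0,c_N)$, and Theorem 2.1(c) holds with $R_N=N/c_N$. ∎

### 3.2 Excluding late minima

Let $u_j(y)$ be $\rho_j$ times the probability that the first busy period visits $(j,y)$, for $y\geq 1$. Set $u_0\equiv0$ and $u_j(0)=0$. Then $s_n=u_n(1)$, and for $1\le j\le N$, $y\ge1$ and $(j,y)\ne(1,1)$,
$$
(1+\theta_j)u_j(y)=u_j(y+1)+\theta_{j-1}u_{j-1}(y-1). \tag{3.4}
$$
To rule out a local minimum of $s$ at $n$, it is enough to find one suitable solution of (3.4) with a local maximum there.

**Lemma 3.3.** *Let $2\le n\le N-1$. Let $V_j(y)\ge0$ be defined for $0\le j\le n+1$ and $y\ge0$, and satisfy (3.4) whenever $j,y\ge1$. If $V_{n-1}(0)=0$ and $V_n(1)>\max\{V_{n-1}(1),V_{n+1}(1)\}$, then $s_n>\min\{s_{n-1},s_{n+1}\}$.*

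*Proof.* Suppose not. For $\gamma$ slightly larger than $s_n/V_n(1)$, the function $U=u-\gamma V$ is positive at $(n\pm1,1)$ and negative at $(n,1)$.

Call $(j,y+1)$ and $(j-1,y-1)$ the predecessors of $(j,y)$. Wherever (3.4) holds and $U\ne0$, some predecessor has the same sign. Moreover, $U$ can be positive only where $u$ is. So there are two paths from $(1,1)$, ending at $(n-1,1)$ and $(n+1,1)$, along which $U>0$.

Follow negative predecessors from $(n,1)$. The first is $(n,2)$, since $U_{n-1}(0)=0$. Index all three trajectories by the time $r=2j-y$. At each step $y$ changes by one, and $y$ always has the parity of $r$. Trajectories of opposite signs therefore cannot cross.

At time $2n-3$, the negative trajectory lies strictly above the path to $(n-1,1)$ and strictly below the path to $(n+1,1)$. It can thus be continued strictly between them back to time $1$. At that time the two paths coincide, which is a contradiction. ∎

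To construct $V$ we need path sums with complex weights. Put $\vartheta_j=\vartheta+(l-j)\eta$ and
$$
\tau_l(\vartheta,\eta)=\vartheta_1\cdots\vartheta_l\;Z_l\Big(\frac1{1+\vartheta_1},\dots,\frac1{1+\vartheta_l}\Big).
$$
Let $(J_r,Y_r)_{r=1}^{2l-1}$ be uniformly distributed over the $\mathrm{Cat}_{l-1}$ paths to $(l,1)$, where $\mathrm{Cat}$ denotes the Catalan numbers. The lowest path has phases $j_r=\lfloor r/2\rfloor+1$, and $J_r-j_r=\lceil Y_r/2\rceil-1$. Factoring out the weight of the lowest path gives
$$
\tau_l=\frac{\mathrm{Cat}_{l-1}}{4^l}\,(1+\vartheta_1)\prod_{j=1}^l\Big(1-\Big(\frac{1-\vartheta_j}{1+\vartheta_j}\Big)^2\Big)\;\mathbb E\prod_{r=1}^{2l-1}\Big(1-\frac{\eta\,(J_r-j_r)}{1+\vartheta_{j_r}}\Big)^{-1}. \tag{3.5}
$$
The height $H=\max_rY_r$ has sub-Gaussian tails on the scale $\sqrt l$ [1], so that
$$
\mathbb E e^{aH}\le Ce^{Ca^2l},\qquad a\ge0. \tag{3.6}
$$

**Lemma 3.4.** *There are absolute constants $\kappa,C>0$ such that, for $0<\varepsilon\le1$ and $l\ge1$, the function $\tau_l$ is analytic on the polydisc $|\vartheta-(1-\varepsilon)|\le\kappa\varepsilon$, $l|\eta|\le\kappa\varepsilon$, and satisfies there*
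$$
|\tau_l(\vartheta,\eta)|\le C\,l^{-3/2}e^{-\varepsilon^2l/10}.
$$

*Proof.* On the polydisc, $(1-\vartheta_j)/(1+\vartheta_j)=\zeta\,(1+O(\kappa))$, where $\zeta=\varepsilon/(2-\varepsilon)\in[\varepsilon/2,1]$. For small $\kappa$, each factor of the first product in (3.5) therefore has modulus at most $1-\frac45\zeta^2\le1-\varepsilon^2/5$.

Each factor of the second product has modulus at most $e^{|\eta|H}$. By (3.6), the expectation is bounded by $\mathbb Ee^{2\kappa\varepsilon H}\le Ce^{C\kappa^2\varepsilon^2l}$. Since $\mathrm{Cat}_{l-1}4^{-l}=O(l^{-3/2})$, the claim follows for small $\kappa$. ∎

**Proposition 3.5.** *For exponential service, (P4) holds.*

*Proof.* Put $x=N-n$ and $\varepsilon=1-x/c$, so that $\varepsilon c\ge\varepsilon^3c\ge A^3$. We take $A$ large, and all implied constants are absolute.

*Construction of $V$.* Let $a\in[1,8\varepsilon^{-2}]$ be a parameter, and note that $a/c\le8A^{-3}\varepsilon$. Put $\beta=1-a/c$, and choose $e_j>0$ for $j\le N$ so that
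$$
\frac{e_j}{e_{j-1}}=\frac{N-j+1}{\beta\,(N-j+a)} . \tag{3.7}
$$
Then $e_j\beta^y$ solves (3.4).

Set $\eta=1/(c-a)$ and $\vartheta(j)=(N-j+a)\eta$. Consider the walk that moves from $(j,y)$ to $(j,y+1)$ with probability $\beta/(1+\theta_j)=1/(1+\vartheta(j))$, and to $(j-1,y-1)$ otherwise. Negative phases are allowed. Let $J$ be the phase in which the walk first has $y=0$.

Let $m=\kappa\varepsilon c/4$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[n-m/2,\infty)$, vanishes on $(-\infty,n-m]$, and satisfies $\chi^{(i)}=O(m^{-i})$ for $i\le2$. Read $\chi(J)$ as $0$ if the walk never reaches $y=0$, and define
$$
V_j(y)=e_j\beta^y\big(1-\mathbb E_{(j,y)}\chi(J)\big).
$$
This function is nonnegative and vanishes at $(n-1,0)$. It solves (3.4) by the Markov property.

By reversing paths, we see that the walk started at $(k,1)$ has $J=k-l$ with probability $\tau_l(\vartheta(k),\eta)$. Thus $V_k(1)=\beta e_k\pi(k)$, where
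$$
\pi(k)=1-\sum_{l\ge1}\chi(k-l)\,\tau_l(\vartheta(k),\eta).
$$

*Estimates for $\pi$.* We use this formula for all real $k\in[n-1,n+1]$. There $\vartheta(k)=1-\varepsilon+O(A^{-3}\varepsilon)$. The gambler's ruin formula gives $\sum_l\tau_l(\vartheta,0)=\vartheta$ for $0\le\vartheta<1$. Hence $\pi=1-\vartheta+E$, with
$$
E(k)=\sum_l\chi(k-l)\big[\tau_l(\vartheta(k),0)-\tau_l(\vartheta(k),\eta)\big]+\sum_l\big(1-\chi(k-l)\big)\tau_l(\vartheta(k),0).
$$
In the first sum only $l\le m+1$ contributes, so the arguments lie in the polydisc of Lemma 3.4 with its radii halved. By Cauchy's estimates, the difference in $\eta$ multiplies the bound of that lemma by $O(l/(\varepsilon c))$. In the second sum only $l\ge m/4$ contributes, so we may insert the same factor. Each derivative in $k$ gives a further factor $O(1/(\varepsilon c))$, whether it falls on $\chi$ or on $\tau_l$. For $i=0,1,2$ we obtain
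$$
|E^{(i)}(k)|\le\frac C{(\varepsilon c)^{i+1}}\sum_{l\ge1}l^{-1/2}e^{-\varepsilon^2l/10}\le\frac{CA^{-3}\varepsilon}{(\varepsilon c)^i}.
$$
It follows that
$$
\pi=\varepsilon\,(1+O(A^{-3})),\qquad \frac{\pi'}{\pi}=\frac{1+O(A^{-3})}{\varepsilon c},\qquad \frac{\pi''}{\pi}=\frac{O(A^{-3})}{(\varepsilon c)^2}.
$$
For large $A$, the function $\log\pi$ is therefore strictly concave, with derivative in $(0,2/(\varepsilon c))$.

*Choice of $a$.* Let $D_k=\log(V_k(1)/V_{k-1}(1))$. Since $a\ge1$, the ratio (3.7) is nonincreasing in $j$. Together with the concavity of $\log\pi$, this gives $D_n>D_{n+1}$.

At $a=1$, both $D_n$ and $D_{n+1}$ are positive. At $a=8\varepsilon^{-2}$ we have
$$
\frac{e_{n-1}}{e_n}=1+\frac{a(\varepsilon-a/c)-1}{x+1}\ge1+\frac6{\varepsilon c},
$$
so both are negative. By continuity, $D_n+D_{n+1}=0$ for some intermediate $a$. Then $D_n>0>D_{n+1}$, and Lemma 3.3 gives $s_n>\min\{s_{n-1},s_{n+1}\}$. This is (P4). ∎

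### 3.3 Passing to the limit with all differences

**Proposition 3.6.** *Let service be exponential, and suppose that $c\to\infty$ and $(N-c)/L\to\alpha\in\mathbb R$. For every $k\ge0$,*
$$
L^{k+3/2}\,\nabla^ks_n-f_\alpha^{(k)}(n/L)\to0,\qquad\text{where}\quad f_\alpha(t)=\frac{g(t)}{2\sqrt\pi}\exp\Big(-\frac12\int_0^t(r-\alpha)^2dr\Big),
$$
*uniformly for $n/L$ in compact subsets of $(0,\infty)$. In particular, (P5) holds.*

*Proof.* *Step 1: the case $k=0$.* Let $n/L\to t>0$. We apply (3.5) to $s_n=\tau_n(\theta_n,1/c)/\theta_n$. Since $\theta_j-1=(2/L)^{1/2}(\alpha-j/L+o(1))$, the first product tends to the exponential factor in $f_\alpha$.

The product inside the expectation equals $\exp\big(\frac{1+o(1)}{4c}\sum_rY_r+o(1)\big)$, uniformly over paths. By Kaigh's invariance principle [16], $(2n)^{-3/2}\sum_rY_r$ converges in law to $\mathcal B$. Also $(2n)^{3/2}/(4c)\to t^{3/2}$, and (3.6) gives uniform integrability. So the expectation tends to $\Psi(t^{3/2})$. Stirling's formula now gives $L^{3/2}s_n\to f_\alpha(t)$.

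By the Arzelà–Ascoli theorem, it remains to prove that, locally uniformly in $n/L$,
$$
\nabla^ks_n=O(L^{-k-3/2})\qquad\text{for every }k. \tag{3.8}
$$
We view $u_j$ as a vector in $\ell^2(\{1,2,\dots\})$. For a compact interval $I\subset(0,\infty)$, write $\|\phi\|_I^2=\sum_{j\in LI}\|\phi_j\|^2$. The constants below may depend on $I$, $k$ and $\alpha$.

*Step 2: a bound on $u$.* Let $G_i$ be independent, with $\mathbb P(G_i\ge r)=\rho_i^r$, and use $G_i$ as the number of potential services in phase $i$. Then
$$
\theta_ju_j(y)=\mathbb P(S>j,\ j-G_1-\dots-G_j=y).
$$
Raising all the $\theta_i$ to a common value $\bar\theta=1+CL^{-1/2}$ can only prolong the busy period. For $j$ of order $L$, this gives
$$
\mathbb P(S>j)\le1-1/\bar\theta+C\sum_{l>j}l^{-3/2}=O(L^{-1/2}).
$$
The sum of the $G_i$ over $j/2<i\le j$ is independent of the event $\{S>\lfloor j/2\rfloor\}$. Its atoms are $O(L^{-1/2})$ by the Kolmogorov–Rogozin inequality [21]. Hence $\sum_yu_j(y)=O(L^{-1/2})$ and $\max_yu_j(y)=O(L^{-1})$, so that
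$$
\|u\|_I=O(L^{-1/4}). \tag{3.9}
$$

*Step 3: an energy estimate.* Let $T$ be the shift $(T\psi)(y)=\psi(y-1)$, with $\psi(0)=0$. Put $B=2-T-T^*=(1-T)^*(1-T)$, and note that $\|(1-T)\psi\|^2\le\|\psi\|\,\|B\psi\|$. Equation (3.4) says that $(\mathcal Lu)_j=0$ for $2\le j\le N$, where
$$
\mathcal L\phi=\mathcal L_0\phi+(\theta-1)(1-T)\phi+T\nabla\big((\theta-1)\phi\big),\qquad \mathcal L_0=B+T\nabla .
$$

Let $\phi$ be supported in $LI$. The Fourier transform in $j$ turns $\nabla$ into $1-e^{2i\omega}$, and $\mathcal L_0$ into $2-T^*-e^{2i\omega}T$. Conjugating by the multiplication operator $e^{i\omega y}$ changes the latter into $e^{i\omega}(2e^{-i\omega}-T-T^*)$. Since $T+T^*$ is self-adjoint, this operator is bounded below by $2|\sin\omega|=|1-e^{2i\omega}|$. With norms taken over all $j$, we conclude that
$$
\|\nabla\phi\|\le\|\mathcal L_0\phi\|,\qquad\|B\phi\|\le2\|\mathcal L_0\phi\|.
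$$

On the support of $\phi$ we have $\theta-1=O(L^{-1/2})$ and $\nabla\theta=O(L^{-3/2})$. Hence, for large $L$,
$$
\|(\mathcal L-\mathcal L_0)\phi\|\le\tfrac16\big(\|\nabla\phi\|+\|B\phi\|\big)+CL^{-1}\|\phi\| .
$$
It follows that $\|\nabla\phi\|+\|B\phi\|\le C(\|\mathcal L\phi\|+L^{-1}\|\phi\|)$.

For general $\phi$, apply this to $\zeta\phi$, where $\zeta_j$ is a smooth cutoff function of $j/L$. We have $\mathcal L(\zeta\phi)_j=\zeta_j(\mathcal L\phi)_j+(\nabla\zeta_j)\theta_{j-1}T\phi_{j-1}$. Therefore, whenever $I$ lies in the interior of $I'$,
$$
\|\nabla\phi\|_I+\|B\phi\|_I\le C\big(\|\mathcal L\phi\|_{I'}+L^{-1}\|\phi\|_{I'}\big). \tag{3.10}
$$

*Step 4: induction.* We claim that for all $k\ge0$ and all $I$,
$$
\|\nabla^ku\|_I=O(L^{-k-1/4}),\qquad\|B\nabla^ku\|_I=O(L^{-k-5/4}). \tag{3.11}
$$
Equations (3.9) and (3.10) give both bounds for $k=0$, and the first bound for $k=1$. Since $\theta_j$ is linear in $j$, applying $\nabla^k$ to (3.4) yields
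$$
(\mathcal L\nabla^ku)_j=\frac kc\big((1-T)\nabla^{k-1}u_{j-1}+T\nabla^ku_{j-1}\big).
$$
Suppose that both bounds hold for $k-1$ and the first holds for $k$. Then the right side has norm $O(L^{-k-5/4})$ on every $I'$. So (3.10) gives the second bound for $k$ and the first for $k+1$. This proves (3.11).

Finally, for a vector $\psi$ and $d=(1-T)\psi$,
$$
\psi(1)^2=\sum_{y\ge1}\big(d(y)^2-d(y+1)^2\big)\le2\|d\|\,\|B\psi\|.
$$
Together with (3.11), this gives $\sum_{j\in LI}|\nabla^ks_j|^2=O(L^{-2k-2})$. Any sequence on $LI$ satisfies $\max_j|a_j|\le C(L^{-1/2}\|a\|+L^{1/2}\|\nabla a\|)$, so (3.8) follows. Property (P5) is a consequence, because $f_\alpha>0$ and $(\log f_\alpha)'=h_\alpha$. ∎

### 3.4 Treating constant service times

Let $P_n$ be the probability that $G(n,p)$ is connected, where $p=1-e^{-1/c}$. Then
$$
s_n=\binom{N-1}{n-1}e^{-n(N-n)/c}P_n. \tag{3.12}
$$
We use three known facts. Recall that now $L=c^{2/3}$.

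- **(F1)** [24] A lognormal variable $X$ satisfies $\log\mathbb Ee^{-sX}=-\int\log(1+s/r)\,U(dr)$ for $s\ge0$, where $U$ is a positive measure on $(0,\infty)$.
- **(F2)** [15, (3.1)–(3.10)] If $c\to\infty$ and $n/L\to t>0$, then $P_n\sim n^{n-2}p^{n-1}(1-p)^{\binom n2-n+1}\,\Psi(t^{3/2})$.
- **(F3)** [13, Theorem 1.1 and (1.29)–(1.31)] If $c\to\infty$ and $n/L\to\infty$, then $P_n\sim(1-e^{-n/c})^{n-1}\big(1-(1+n/c)e^{-n/c}\big)$. The reference assumes $p\le10(\log n)/n$; for larger $p$, both sides tend to $1$.

We also use a standard observation. Suppose that Laplace transforms of positive measures converge to a continuous function on an open interval, locally uniformly along grids of vanishing mesh. Then they converge locally uniformly with all derivatives. Indeed, convexity bounds them on compact subintervals, hence on the corresponding vertical strips, and Montel's theorem applies.

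**Proposition 3.7.** *For constant service, (P1)–(P5) hold.*

*Proof.* Summing over the possible partitions $\Pi$ of $G(n,p)$ into components gives
$$
e^{n^2/(2c)}=\sum_\Pi\prod_{D\in\Pi}P_{|D|}\,e^{|D|^2/(2c)} .
$$
The left side is the $n$th moment of a lognormal variable, so $P_ne^{n^2/(2c)}$ is its $n$th cumulant. By (F1),
$$
\frac{P_n\,e^{n^2/(2c)}}{(n-1)!}=M(n),\qquad\text{where}\quad M(z)=\int r^{-z}\,U(dr),\quad z\ge1 .
$$
The function $M$ is a Laplace transform. It is strictly log-convex, since a point mass $U$ would make $X$ a gamma variable. By (3.12), $\log q_n=\ell(n)$, where
$$
\ell(z)=\log(N-z)-\frac{N-z-1/2}{c}+\log\frac{M(z+1)}{M(z)}. \tag{3.13}
$$
This proves (P1) and (P2). Property (P3) follows from $q(n,x)=\frac xn\,e^{(n+1-x)/c}P_{n+1}/P_n$, because $P_n\to1$ uniformly in $c\le c_0$.

*Proof of (P5).* Put $\gamma=e^{1+1/(2c)}(e^{1/c}-1)$, so that $\log\gamma=1-\log c+O(1/c)$. By (F2) and Stirling's formula, $M(z)=C_c\,\gamma^z g_c(z/L)$ for a suitable constant $C_c$, where $g_c\to g$ along the grid $L^{-1}\mathbb N$. By the observation above, $g_c\to g$ with all derivatives. With $z=tL$ and $b=(N-z)/c$, equation (3.13) becomes
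$$
\ell(z)=\log b-b+1+O(1/c)+\log\frac{g_c(t+1/L)}{g_c(t)},
$$
where the error term does not depend on $z$. Since $b=1-L^{-1/2}(t-(N-c)/L)$, we get $L\ell(tL)\to h_\alpha(t)$ with all derivatives. This is (P5).

*Proof of (P4).* If (P4) fails, there is a sequence of parameters with $q_{n-1}\le1\le q_n$ and $(c-x)/L\to\infty$, where $x=N-n$. In particular $c\to\infty$.

We must also have $n/L\to\infty$. To see this, suppose that $n\le tL$ along a subsequence, and choose $a>0$ with $a^2>2\sigma(t)$. By (3.13), $q(n,x)$ is increasing in $x$ for $x\le c$. So (P2) and (P5) give $q_n\le q(\lfloor tL\rfloor,\lfloor c-aL\rfloor)<1$, a contradiction.

By (F3), for integers $m=n+o(n)$,
$$
\log\frac{M(m)}{M(n)}=\Phi(m)-\Phi(n)+o(1),\qquad\Phi(z)=z\log(1-e^{-z/c})+\frac{z^2}{2c}-z\log z+z .
$$
Put $v(r)=r/(e^r-1)$. This function is decreasing, while $v(r)+r/2=\frac r2\coth\frac r2$ is increasing, so $-\frac12<v'<0$. With $v$ evaluated at $r=z/c$,
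$$
\Phi'(z)=v-\log v-\log c,\qquad c\,\Phi''(z)=-v'\cdot\Big(\frac1v-1\Big)\le\frac12\Big(\frac1v-1\Big).
$$
As a function of $r$, the quantity $c\Phi''$ is positive and continuous. It is asymptotic to $r/4$ at zero and tends to $1$ at infinity. Hence $\Phi''(z)\sim\Phi''(n)$ for $z\sim n$.

From now on take $r=n/c$ and $v=v(r)$, and put $w^2=\Phi''(n)$. Then $w^2$ is of order $\min(r,1)/c$, and $1-v$ is of order $\min(r,1)$. Since $n/L\to\infty$, we have
$$
w\to0,\qquad nw\to\infty,\qquad cw\to\infty,\qquad w=o\big((1-v)^2\big).
$$
The Laplace transforms $s\mapsto e^{-s\Phi'(n)/w}M(n+s/w)/M(n)$ therefore converge to $e^{s^2/2}$, first along the grid $w\mathbb Z$ and then with all derivatives. So, uniformly on $[n-1,n+1]$,
$$
(\log M)'=\Phi'(n)+o(w),\qquad(\log M)''\sim w^2 .
$$

Since $\ell(n-1)\le0\le\ell(n)$, there is $z\in[n-1,n]$ with $\ell(z)=0$ and $\ell'(z)\ge0$. With $b=(N-z)/c\le1$, these two conditions give
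$$
(\log b-b)-(\log v-v)=o(w),\qquad\frac1b-1\le\Big(\frac12+o(1)\Big)\Big(\frac1v-1\Big).
$$
The second relation implies that, eventually,
$$
(\log b-b)-(\log v-v)=\int_{1/b-1}^{1/v-1}\frac{s\,ds}{(1+s)^2}\ge\frac29(1-v)^2 .
$$
This contradicts the first relation. ∎

### 3.5 Counting the modes

**Lemma 3.8.** *The function $\sigma$ increases from $-\infty$ to $\infty$, and the minimum in (2.1) exists and is positive. For each $\alpha$, one of the following holds:*

1. *$h_\alpha$ is negative everywhere;*
2. *$h_\alpha$ is negative except at one point, where $h_\alpha=h_\alpha'=0$ and $h_\alpha''<0$;*
3. *$h_\alpha$ has exactly two zeros, both simple, and is positive precisely between them.*

*The first case holds for $\alpha<\alpha_*$, and the third for $\alpha>\alpha_*$.*

*Proof.* Let $\Lambda=\log\Psi$. We first show that, for $\omega\ge0$,
$$
\Lambda'(\omega)\ge\frac\omega{12},\qquad0\le\Lambda''(\omega)\le\frac1{12},\qquad|\Lambda'''(\omega)|\le0.04. \tag{3.14}
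$$

A Brownian bridge is the sum of $6s(1-s)\mathcal A$ and an independent Gaussian process, where $\mathcal A\sim\mathcal N(0,1/12)$ is its area. Condition the bridge to stay above $-\eta$. The area then has density proportional to $e^{-6a^2}\psi(a)$, where $\psi$ is nondecreasing and, by Prékopa's theorem, log-concave.

Tilting by $e^{\omega a}$ moves the centre of the Gaussian factor to $\omega/12$. Since $\psi$ is nondecreasing, the tilted mean is at least $\omega/12$. By the Brascamp–Lieb inequality [8, Theorem 5.1], multiplying a Gaussian density by a log-concave function does not increase the centred absolute moments of order at least one. So the tilted variance is at most $1/12$, and the third cumulant has modulus at most $\sqrt{8/\pi}\,12^{-3/2}<0.04$.

As $\eta\downarrow0$, the conditioned bridge converges in law to the excursion [9]. Tightness and the uniform bound on the tilted variances keep the moment generating functions locally bounded. They therefore converge with all derivatives, and (3.14) follows.

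Put $\omega=t^{3/2}$ and $m=\omega\Lambda'(\omega)$. Since $\Lambda'(0)=\sqrt{\pi/8}<0.7$ (see [15]), we have
$$
\omega^2/12\le m\le0.7\,\omega+\omega^2/12 .
$$
Differentiation gives
$$
t\sigma=\tfrac32(m-1),\qquad t^2\sigma'=\tfrac32+\tfrac34m+\tfrac94\omega^2\Lambda'',\qquad\sigma''=-\frac{3}{\omega^2}-\frac{3m}{8\omega^2}+\frac{27}8\big(\Lambda''+\omega\Lambda'''\big).
$$
Thus $\sigma'>0$, and $\sigma$ has range $\mathbb R$. Moreover,
$$
t\sigma\le-\tfrac32+1.05\,\omega+\tfrac18\omega^2<\tfrac12\omega^2 .
$$
So $t-\sqrt{2\sigma(t)}$ is positive where it is defined, and tends to infinity with $t$. The minimum in (2.1) is therefore positive and attained at some $t_*$. The same bound shows that $h_\alpha\to-\infty$ at both ends of $(0,\infty)$.

By the definition of $\alpha_*$, we have $h_\alpha<0$ when $\alpha<\alpha_*$. When $\alpha>\alpha_*$, the function $h_\alpha$ is positive at $\max(t_*,\alpha)$.

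It remains to prove the trichotomy. Let $t_0=6^{2/3}$. For $t\le t_0$ we have $\omega\le6$, and
$$
\sigma''\le-\tfrac1{12}-\tfrac1{32}+\tfrac9{32}+0.81<1 .
$$
Hence $h_\alpha''<0$ on $(0,t_0]$. For $t\ge t_0$ we have $m-1\ge\omega^2/18$, and
$$
2t^4\sigma=3\omega^2(m-1)\ge\tfrac16\omega^4,\qquad t^2\sigma'\le\tfrac32+0.525\,\omega+\tfrac14\omega^2<0.4\,\omega^2 .
$$
Hence $\sigma'<\sqrt{2\sigma}$ on $[t_0,\infty)$. It follows that $h_\alpha'<0$ at every zero $t$ with $t\ge t_0$ and $t>\alpha$.

Now let $t$ be a zero with $h_\alpha'(t)\le0$. Then $t-\alpha\ge\sigma'(t)>0$. If the zero is multiple, it must lie in $(0,t_0)$, so $h_\alpha''(t)<0$. In every case $h_\alpha$ is negative just to the right of $t$. By concavity, a next zero would have to lie in $[t_0,\infty)$. It would also have nonnegative derivative, which is impossible. So $t$ is the last zero.

If the first zero of $h_\alpha$ is multiple, we are therefore in case 2. If it is simple, the second zero is the last. That zero is simple too, because a multiple zero is a strict local maximum. This is case 3. ∎

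*Proof of Theorem 2.1.* Part (c) is contained in Corollary 3.2. For the other parts, put
$$
n_0=\lfloor N-c\rfloor,\qquad n_1=\lceil N-c+Ac^{2/3}\rceil .
$$
Properties (P1) and (P4) allow us to move a nondecreasing step into the window $[n_0,n_1]$:
$$
\begin{aligned}
&q_n\ge1\text{ and }n<n_0&&\Longrightarrow\quad q_r>1\ \text{ for }n<r\le n_0,\\
&q_n\ge1\text{ and }n>n_1&&\Longrightarrow\quad q_r>1\ \text{ for }\max(n_1,1)\le r<n .
\end{aligned}\tag{3.15}
$$

(a) For the two service laws, $q_1$ equals $c(N-1)/(c+N-2)^2$ and $(N-1)p(1-p)^{N-3}$ respectively. Both are less than $1$ for $N\ge4$. It therefore suffices to show that, for large $N$, there are no indices with
$$
i<j<k,\qquad q_i\ge1,\quad q_j\le1,\quad q_k\ge1. \tag{3.16}
$$

Suppose that such indices exist along a sequence of parameters with $N\to\infty$. By (P1) and (P3), $c\to\infty$. By (3.15), we may assume that $n_0\le i<j<k\le n_1$. We pass to subsequences freely.

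For $x=N-i$, and likewise for $x=N-j$, the quantity $(c-x)/L$ has a finite limit $a$. By (P5),
$$
L\log q(\lfloor tL\rfloor,x)\to\sigma(t)-a^2/2\qquad\text{for every }t>0 .
$$
The limit is negative for small $t$ and positive for large $t$. By (P2), the inequality $q_i\ge1$ thus keeps $i/L$ away from zero, and $q_j\le1$ keeps $j/L$ bounded.

Since $n_1-n_0=O(L)$, we may assume that $(N-c)/L\to\alpha\in\mathbb R$ and $(i,j,k)/L\to(t_1,t_2,t_3)$, with $0<t_1\le t_2\le t_3<\infty$. By (P5),
$$
h_\alpha(t_1)\ge0,\qquad h_\alpha(t_2)\le0,\qquad h_\alpha(t_3)\ge0 .
$$
Lemma 3.8 forces $h_\alpha(t_2)=0$ and leaves three possibilities. In each of them we apply (P5) again.

- If $h_\alpha'(t_2)>0$, then $t_1=t_2$, and $q_n$ is eventually strictly increasing on $[i,j]$.
- If $h_\alpha'(t_2)<0$, then $t_2=t_3$, and $q_n$ is eventually strictly decreasing on $[j,k]$.
- If $h_\alpha'(t_2)=0$, then $t_1=t_2=t_3$, and $\log q_n$ is eventually strictly concave on $[i,k]$.

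Each conclusion contradicts (3.16). This proves (a).

(b) The quantity $(N-c)/L=(R-1)R^{-1/3}(N/\nu)^{1/3}$ is increasing in $R$. It tends to $\alpha$ when $R=1+\alpha(\nu/N)^{1/3}$. So it suffices to treat the conditions $(N-c)/L\le\alpha_*-\delta$ and $(N-c)/L\ge\alpha_*+\delta$, for $0<\delta<\alpha_*$.

Under the first condition, $c\to\infty$ as $N\to\infty$. Suppose that some $q_n\ge1$ along a sequence of such parameters. By (P2), we may raise $N$ to $\lfloor c+(\alpha_*-\delta)L\rfloor$. By (3.15), we may then take $n_0\le n\le n_1$. Now $n/L$ has a limit point $t\in(0,\infty)$, and (P5) gives $h_{\alpha_*-\delta}(t)\ge0$. This contradicts Lemma 3.8, so the law is J-shaped.

Under the second condition, suppose first that $c$ exceeds a large constant depending on $\delta$. By (P5) and Lemma 3.8, some $q_n>1$ when the pool has size $\lceil c+(\alpha_*+\delta)L\rceil$. By (P2), the same holds for every larger pool. For the remaining values of $c$, (P3) gives some $q_n>1$ once $N$ is large. In both cases the law is U-shaped by (a). ∎

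## 4 The diffusion limit with an initial backlog

In the limit, the derivative of the hitting density is itself the boundary value of a solution of a parabolic boundary problem. Its sign changes can therefore be counted directly.

*Proof of Theorem 2.2.* We first start the process from a density proportional to $(1-z^2)_+^{10}$, where $z=(x-b)/\eta$ and $\eta$ is small. Let $u(t,x)$ be the density of the process killed at zero, and put $\tau=t-\alpha$. Then
$$
u_t=\tfrac12u_{xx}+\tau u_x,\qquad u(t,0)=0, \tag{4.1}
$$
and the hitting density is $f_\eta=\phi/2$, where $\phi(t)=u_x(t,0)$. By standard parabolic estimates [11], all the derivatives used below are continuous on $[0,\infty)^2$. They decay faster than any power of $x$, locally uniformly in $t$.

The operators $\partial_x$ and $\tau\partial_x+x+\tau^2/2$ commute with $\partial_t-\frac12\partial_x^2-\tau\partial_x$. Hence
$$
v=3u_{xxx}+8\tau u_{xx}+(8x+4\tau^2)u_x+4u
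$$
solves the same differential equation as $u$. Evaluating (4.1) and its first two $x$-derivatives at $x=0$ gives
$$
u_{xx}=-2\tau\phi,\qquad u_{xxx}=2\phi'+4\tau^2\phi,\qquad u_{xxxx}=-8\tau\phi'-(8\tau^3+4)\phi .
$$
When we substitute these values into $v$ and $v_x$, all the terms in $\phi$ cancel, and we are left with
$$
v(t,0)=6\phi'(t),\qquad v_x(t,0)=-8\tau\phi'(t)=-\tfrac43\tau\,v(t,0). \tag{4.2}
$$

At time zero, $v$ is a constant multiple of $(1-z^2)_+^7\,(P(z)+\eta Q_\eta(z))$. Here $P$ is a cubic with three simple zeros in $(-1,1)$, by Rolle's theorem, and $Q_\eta$ is a polynomial of bounded degree with bounded coefficients. For small $\eta$, the function $v(0,\cdot)$ therefore changes sign exactly three times.

Suppose that $v(t_i,0)$ alternates strictly in sign at times $0<t_0<\dots<t_4$. Let $\Omega_i$ be the component of $\{v\ne0\}$ in $[0,t_4]\times[0,\infty)$ that contains $(t_i,0)$. We claim that $\Omega_i$ meets the line $t=0$.

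To see this, choose a smooth positive function $\psi(x)$, constant for large $x$, with $\psi'(0)/\psi(0)<-\frac43\max_{[0,t_4]}|\tau|$. The function $e^{-Ct}|v|/\psi$ attains a positive maximum on $\Omega_i$. By (4.2), this maximum is not at $x=0$. For large $C$, the maximum principle excludes every point with $t>0$ and $x>0$. So the maximum lies on $t=0$, which proves the claim.

Each point $(t_i,0)$ is thus joined to the line $t=0$ by a curve on which $v$ has constant sign. Consecutive curves are disjoint, so their endpoints occur in the same order as the $t_i$. This gives four sign changes of $v(0,\cdot)$, a contradiction. By (4.2), $f_\eta'$ changes sign at most three times.

The hitting density is continuous in the starting point, so $f_\eta\to f$ pointwise as $\eta\downarrow0$. If $f'$ changed sign four times, then $f$ would have strictly alternating increments over five disjoint, ordered intervals. The same would hold for $f_\eta$ with small $\eta$, which is impossible. Since $f$ is positive and $f(0+)=0$, it follows that $f$ has at most two modes. ∎
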